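\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\newtheorem{Ex}{Example}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pp}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Einv}{\mathcal{E}_{\rm inv}}
\newcommand{\Efb}{\mathcal{E}_{\rm fb}}

\begin{document}
\title{Inverse Stackelberg Solutions for Differential Games with Many Followers and Hidden Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study differential games with a leader and $n\geq 2$ followers in which the state is observed but the controls are not. We assume that the control sets are compact and that a follower cannot change his running payoff without changing the velocity. For games with separated controls in which at least two followers affect the velocity at every position, we prove that randomized strategies give the same limit payoffs of approximate equilibria as full observation of the controls. We characterize these payoffs and show that the leader has a best one. Given a public random signal, the result extends to nonseparated games that satisfy the Isaacs condition and a condition on the velocity sets. For separated controls and open-loop followers, every inverse Stackelberg outcome can be approximately enforced from the state alone. Examples show that neither the randomization nor the condition on the velocity sets can be omitted.
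\end{abstract}
{\small \textbf{Keywords:} Inverse Stackelberg games; differential games; punishment strategies; identification of the deviator.

\vspace{6pt}\noindent\textbf{AMS 2010 Subject Classification.} 91A23, 91A06, 91A65, 49N70.}

\section{Introduction}

This paper concerns incentive problems in which the leader does not see what the followers do. In an inverse Stackelberg game the leader commits to a rule that converts the followers' controls into his own control (see \cite{HLO}, \cite{Olsder}). In a feedback Stackelberg game the rule may depend only on the observed motion. For one follower, Averboukh and Baklanov \cite{AB} proved that the two problems have the same payoffs. In that case any departure from the agreed motion has only one possible author.

For many followers, Averboukh \cite{Av} described inverse Stackelberg solutions by means of punishment strategies. His leader observes every control and so knows whom to punish. The same issue arises for Nash equilibria, where punishment strategies go back to Kononenko \cite{Kon} (see also \cite{Kl}, \cite{THL}, \cite{BCR}, and \cite{Souq}, \cite{Av2} for randomized strategies). With three or more players, the characterizations of equilibrium payoffs known to us rely on observed controls or on other information about the identity of the deviator (cf. \cite{Kl}, \cite{Vas}). The obstacle is real. If only the sum of the efforts is visible, a shirker is anonymous, as in Holmstr\"om's team problem \cite{Hol}, and punishing one follower may reward another.

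We show that a vanishing amount of randomization removes this obstacle. Suppose that the controls are separated and that a follower cannot change his running payoff without changing the velocity. Suppose also that at every position at least two followers affect the velocity. Then the limit payoffs of approximate equilibria are the same whether the players observe the state or all the controls (Theorem \ref{th_main}). Thus the equality of inverse and feedback Stackelberg payoffs holds for any number of followers. The state may be scalar, the followers may be identical, and the deviator may react faster than everybody else. Taking a passive leader, we obtain the same equality for Nash payoffs of $n$-person games. With a public random signal, separation can be replaced by the Isaacs condition together with a condition on the velocity sets. We also treat the open-loop followers of \cite{Av} in games with separated controls (Theorem \ref{th_open}).

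The construction rests on the compactness of the control sets. One follower at a time makes rare random pulses. A compact set contains no nontrivial translate of itself. So, if somebody else is cheating, one of the pulses produces a velocity that the pulsing follower could not have produced alone. This clears him, and the role passes to the next follower. The role can never leave the deviator.

Related ideas are known for static and repeated games. Legros and Matthews \cite{LM} let a partner shirk with small probability in order to attribute a low output, and Rahman and Obara \cite{RO} use secret recommendations for a similar purpose. The folk theorem of Fudenberg, Levine and Maskin \cite{FLM} assumes that deviations of different players are statistically distinguishable. Successive inspection of the players, with a test based on what one player can produce alone, appears in the work of Shaki et al. \cite{Shaki} on repeated population games. Alon et al. \cite{Alon} identify a deviator from a mixed profile when all actions are observed. Private random excitation is also used to detect attacks on control systems \cite{SK}. Our contribution is an identification procedure for differential games that works against arbitrarily fast deviations, and the resulting equality of the payoff sets.

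Section \ref{sec_model} gives the definitions and a necessary condition for a payoff to be attainable. Section \ref{sec_id} shows how to identify the deviator and proves the converse. Section \ref{sec_main} contains the characterization and existence theorem, two examples, and a version for sampled noisy measurements. Open-loop followers are considered in Section \ref{sec_open}.

\section{Inverse and Feedback Stackelberg Solutions}\label{sec_model}

\subsection{Strategies and Solution Concept}

Player $0$ is the leader, and players $1,\ldots,n$, $n\geq 2$, are the followers. The system is
\begin{equation}\label{system}
\dot x=f(t,x,u),\quad t\in[0,T],\quad x(0)=x_0\in\mathbb{R}^d,\quad u=(u_0,\ldots,u_n)\in P,
\end{equation}
where $P=P_0\times\ldots\times P_n$ and the $P_i$ are compact metric spaces. Player $i$ maximizes the expectation of
$$\sigma_i(x(T))+\int_0^Tg_i(t,x(t),u(t))dt .$$
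The functions $f$, $g=(g_0,\ldots,g_n)$ and $\sigma=(\sigma_0,\ldots,\sigma_n)$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in the other variables. Let $M$ bound $|f|$ and $|g|$. All motions stay in the compact set $G=[0,T]\times\{|x-x_0|\leq MT\}$. We write $(w_i,u_{-i})$ for the profile $u$ with $u_i$ replaced by $w_i$. Note that $u_{-i}$ includes the leader's control. The letter $C$ denotes constants that depend only on the data of the game.

A \emph{strategy} of player $i$ consists of a finite partition of $[0,T]$ and of Borel rules, one for each interval $[s,s')$ of the partition. The rule selects a measurable control on $[s,s')$ as a function of a private random variable $\omega_i$ and of the information available at time $s$. The variables $\omega_i$ are independent and uniform on $[0,1]$, so each of them can supply countably many independent random choices. For a \emph{feedback strategy} the information is the motion on $[0,s]$. For a \emph{full-information strategy} it is the controls of all players on $[0,s)$. Every feedback strategy is a full-information strategy.

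A profile $\alpha=(\alpha_0,\ldots,\alpha_n)$ determines a unique random motion, by induction over the common refinement of the partitions. Let $J[\alpha]\in\mathbb{R}^{n+1}$ be the vector of expected payoffs. The partition is a part of the strategy. In particular, a deviating follower may use a much finer partition than the others.

We say that the game has a \emph{public signal} if the leader can name finitely many times at which independent uniform random variables are shown to all players.

\begin{De}
Fix one of the two classes of strategies. A profile $\alpha$ is an \emph{$\varepsilon$-equilibrium} if no follower can gain more than $\varepsilon$ by switching to another strategy of this class. A vector $e\in\mathbb{R}^{n+1}$ is \emph{attainable} if for every $\varepsilon>0$ there is an $\varepsilon$-equilibrium $\alpha$ with $|J[\alpha]-e|\leq\varepsilon$. The set of attainable vectors is denoted by $\Einv$ for full-information strategies and by $\Efb$ for feedback strategies.
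\end{De}

The leader is committed to $\alpha_0$, so no equilibrium condition is imposed on him.

\begin{De}
An \emph{inverse Stackelberg payoff} is a vector that maximizes $e_0$ over $\Einv$. A \emph{feedback Stackelberg payoff} is a vector that maximizes $e_0$ over $\Efb$.
\end{De}

As in \cite{Av}, the followers thus play the equilibrium that the leader prefers.

\subsection{Assumptions}

The set of velocities that follower $j$ can produce when the others keep to $u$ is
$$F_j(t,x,u)=\{f(t,x,w_j,u_{-j}):w_j\in P_j\}.$$
We use the following conditions. They are required for all $(t,x)$, $u\in P$, all followers $i$, and all $w_i\in P_i$.
\begin{itemize}
\item[(A1)] For every $s\in\mathbb{R}^d$,
$$\max_{u_i}\min_{u_{-i}}[\langle s,f(t,x,u)\rangle+g_i(t,x,u)]=\min_{u_{-i}}\max_{u_i}[\langle s,f(t,x,u)\rangle+g_i(t,x,u)].$$
\item[(A2)] If $F_j(t,x,w_i,u_{-i})\subset F_j(t,x,u)$ for some follower $j<i$, then $f(t,x,w_i,u_{-i})=f(t,x,u)$.
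\item[(A3)] If $f(t,x,w_i,u_{-i})=f(t,x,u)$, then $g_i(t,x,w_i,u_{-i})=g_i(t,x,u)$.
\end{itemize}
Condition (A1) is the Isaacs condition. Condition (A3) says that an invisible deviation does not pay. It holds if $g_i$ does not depend on $u_i$, or if $f$ is injective in $u_i$.

We say that the game has \emph{separated controls} if
$$f(t,x,u)=\sum_{k=0}^nf_k(t,x,u_k),\qquad g_i(t,x,u)=g_i'(t,x,u_i)+g_i''(t,x,u_{-i}),\quad i=1,\ldots,n,$$
where the summands have the same regularity as $f$ and $g$. In this case we take $M$ to bound every $|f_k|$ as well. Follower $j$ is \emph{active} at $(t,x)$ if $f_j(t,x,\cdot)$ is not constant.

Separated controls imply (A1). They also imply (A2). Indeed, $F_j(t,x,w_i,u_{-i})$ is the translate of the compact set $F_j(t,x,u)$ by $v=f(t,x,w_i,u_{-i})-f(t,x,u)$. Comparing the maxima of $\langle v,\cdot\rangle$ over the two sets, we see that the inclusion forces $v=0$. The same comparison proves (A2) when $d=1$, $P_i\subset\mathbb{R}$, and $f$ is strictly increasing in the control of each follower.

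\subsection{Necessary Condition}

Assume (A1). Let $V_i(t,x)$ be the value of the zero-sum game in which follower $i$ maximizes his payoff from the position $(t,x)$ and all other players minimize it. We use the following classical facts (see \cite{KS}, \cite{ES}, \cite{Soug}, \cite{BS}). For a uniform grid $\{t_q\}$ with step $h$ that ends at $T$, put $W_i^h(T,\cdot)=\sigma_i$ and
\begin{equation}\label{scheme}
W_i^h(t_q,x)=\min_{u_{-i}}\sup_{u_i(\cdot)}\Bigl[\int_{t_q}^{t_{q+1}}g_i(t,x(t),u_i(t),u_{-i})dt+W_i^h(t_{q+1},x(t_{q+1}))\Bigr].
\end{equation}
Here $x(t_q)=x$, the control $u_{-i}$ is constant, and $u_i(\cdot)$ is measurable. Define $\underline W_i^h$ in the same way with $\max_{u_i}\inf_{u_{-i}(\cdot)}$. Both schemes are monotone and consistent with the Isaacs equation, and both converge to the continuous function $V_i$ uniformly on compact sets as $h\to0$. Both are Lipschitz in $x$ with a constant independent of $h$.

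Choose the optimal constant controls as Borel functions of $x(t_q)$. This gives the \emph{punishing feedback} of the players other than $i$, which keeps the remaining payoff of $i$ at most $W_i^h$. It also gives the \emph{safe feedback} of follower $i$, which secures at least $\underline W_i^h$.

Let $K(t,x)$ be the convex hull of $\{(f,g)(t,x,u):u\in P\}$. Let $\mathcal{X}$ be the set of solutions of
$$(\dot x,\dot z)\in K(t,x),\qquad x(0)=x_0,\quad z(0)=0\in\mathbb{R}^{n+1}.$$
It is compact in the uniform norm. On $\mathcal{X}$ define the continuous functionals
$$Y_i(t)=\sigma_i(x(T))+z_i(T)-z_i(t)-V_i(t,x(t)).$$
Let $\mathcal{C}$ be the set of probability measures $Q$ on $\mathcal{X}$ such that
\begin{equation}\label{C_def}
\E_Q[Y_i(t)\mid x(s),\ s\leq t]\geq0\quad Q\text{-a.s.},\qquad i=1,\ldots,n,\quad t\in[0,T].
\end{equation}
Condition (\ref{C_def}) is equivalent to $\E_Q[\varphi Y_i(t)]\geq0$ for all continuous functions $\varphi$ of $x|_{[0,t]}$ with values in $[0,1]$. Hence $\mathcal{C}$ is convex and weakly compact. Put $e(Q)=\E_Q[\sigma(x(T))+z(T)]$.

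\begin{Lm}\label{lm_nec}
Assume (A1). With or without a public signal, every vector in $\Einv\cup\Efb$ equals $e(Q)$ for some $Q\in\mathcal{C}$.
\end{Lm}
\begin{proof}
Take $1/r$-equilibria whose payoffs converge to $e$. Let $Q^r$ be the law of $(x,z)$ in the $r$-th of them, where $z(t)=\int_0^tg\,ds$. Along a subsequence, $Q^r$ converges weakly to some $Q$, and $e(Q)=e$.

Fix $i$, $t<T$ and $\varphi$ as above. Let follower $i$ keep his strategy up to time $t$ and then, with probability $\varphi(x|_{[0,t]})$, switch to a safe feedback with step $h$. This deviation is available in both classes. It gains at least $-\E_{Q^r}[\varphi Y_i(t)]-o(1)$ as $h\to0$. Therefore $\E_{Q^r}[\varphi Y_i(t)]\geq-1/r$. Letting $r\to\infty$, we get (\ref{C_def}).
\end{proof}

\section{Identification of the Deviator}\label{sec_id}

In this section we prove the converse of Lemma \ref{lm_nec}. We first replace a measure $Q\in\mathcal{C}$ by a plan that the players can carry out. We then show how they find a follower who departs from it.

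\subsection{Plans and Lotteries}

Let $H=T/m$ and $T_k=kH$. We call the intervals $[T_k,T_{k+1})$ \emph{blocks}. Let $\xi_0,\ldots,\xi_{m-1}$ be independent and uniform on $[0,1]$. A \emph{plan} is a control $u^*$ of all players whose restriction to the $k$-th block is a Borel function of $\xi_0,\ldots,\xi_k$. Denote by $x^*$ the corresponding motion and by $J^*$ the vector of realized payoffs.

\begin{Lm}\label{lm_plan}
Let $Q\in\mathcal{C}$. There are numbers $\eta_m\to0$ and, for each $m$, a plan such that $|\E J^*-e(Q)|\leq\eta_m$ and, almost surely,
\begin{equation}\label{plan}
\int_0^tg_i(s,x^*,u^*)ds+V_i(t,x^*(t))\leq\E[J_i^*\mid\xi_0,\ldots,\xi_{k-1}]+\eta_m
\end{equation}
for all followers $i$, all $k=1,\ldots,m$ and all $t\in[T_{k-1},T_k]$. The plan is constant on each of $l_0=l_0(m)$ equal parts of every block.
\end{Lm}
\begin{proof}
Below, $o(1)$ denotes a nonrandom quantity that tends to zero as $m\to\infty$. Put $\chi_0=x_0$. Using $\xi_k$, sample $\chi_{k+1}$ from the $Q$-conditional law of $x(T_{k+1})$ given $x(T_l)=\chi_l$, $l\leq k$. Let
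$$\zeta_k=\E_Q[z(T_{k+1})-z(T_k)\mid x(T_l)=\chi_l,\ l\leq k+1].$$
By the tower property and (\ref{C_def}),
\begin{equation}\label{chi}
\E\Bigl[\sigma(\chi_m)+\sum_l\zeta_l\Bigr]=e(Q),\qquad
\E\Bigl[\sigma_i(\chi_m)+\sum_{l\geq k}\zeta_{l,i}\Bigm|\xi_0,\ldots,\xi_{k-1}\Bigr]\geq V_i(T_k,\chi_k).
\end{equation}

For every element of $\mathcal{X}$, the increment of $(x,z)$ over the $k$-th block, divided by $H$, lies within $o(1)$ of $K(T_k,x(T_k))$. This set is convex and is determined by $x(T_k)$. Hence $(\chi_{k+1}-\chi_k,\zeta_k)/H$ lies within $o(1)$ of $K(T_k,\chi_k)$ almost surely.

By the Carath\'eodory theorem and uniform continuity, there is a finite family of controls on a block, each constant on $l_0$ equal parts, with the following property. For $(t,x)\in G$, every point of $K(t,x)$ is within $1/m$ of the time average of $(f,g)(t,x,u(\cdot))$ for some member $u(\cdot)$ of the family. On the $k$-th block let $u^*$ be the first member whose average at $(T_k,\chi_k)$ is closest to $(\chi_{k+1}-\chi_k,\zeta_k)/H$. Then
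$$|x^*(T_{k+1})-\chi_{k+1}|\leq(1+CH)|x^*(T_k)-\chi_k|+H\,o(1).$$
Consequently $\max_k|x^*(T_k)-\chi_k|=o(1)$, and the integral of $g(t,x^*,u^*)$ over the $k$-th block differs from $\zeta_k$ by at most $H\,o(1)$.

Now (\ref{chi}) gives the estimate of $\E J^*$ and gives (\ref{plan}) at $t=T_k$. The other values of $t$ are covered by the uniform continuity of $V_i$ on $G$.
\end{proof}

A public signal provides the variables $\xi_k$ directly. For separated controls the followers can generate them through the state. The next lemma is a form of the jointly controlled lottery of \cite{AM}, which was used for differential games with observed controls in \cite{Souq}.

\begin{Lm}\label{lm_lottery}
Let the controls be separated, and let at least two followers be active at every position. For any interval $[t,t+h)$ there are feedback rules on this interval and a Borel function $\xi$ of $x|_{[t,t+h]}$ with the following property. If at most one follower deviates, by any full-information strategy, then $\xi$ is uniform on $[0,1)$. Moreover, it is independent of the deviator's private variable and of all random choices made before $t$.
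\end{Lm}
\begin{proof}
Choose two followers $j,k$, controls $a_j,b_j,a_k,b_k$ and a vector $\ell$ such that
$$c_j=\langle\ell,f_j(t,x(t),a_j)-f_j(t,x(t),b_j)\rangle>1$$
and likewise $c_k>1$. Taking the first suitable choice from a countable dense family makes it a Borel function of $x(t)$.

Follower $j$ draws $r_j$ uniformly from $[0,1/c_j]$. On each interval $[t+2^{-l-1}h,t+2^{-l}h)$, $l\geq0$, he uses $a_j$ on the initial fraction $r_j$ and $b_j$ on the rest. Follower $k$ acts in the same way with an independent $r_k$. The other players use fixed controls. Let $\xi$ be the fractional part of
$$S=\limsup_{l\to\infty}\frac{2^l}{h}\langle\ell,x(t+2^{-l}h)-x(t)\rangle .$$
By uniform continuity, $S$ can be computed with the position in $f$ frozen at $(t,x(t))$.

One of the two followers, say $j$, does not deviate. His contribution to $S$ is $\langle\ell,f_j(t,x(t),b_j)\rangle+c_jr_j$. The deviator's control up to the first point of his partition after $t$ does not depend on $r_j$. Hence $S=c_jr_j+Z$, where $Z$ is determined by the earlier random choices, the deviator's variable and $r_k$. Given all of these, $c_jr_j$ is uniform on $[0,1]$, and so the fractional part of $S$ is uniform as well.
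\end{proof}

\subsection{Probing Procedure}

In the rest of this section we assume (A1)--(A3). We also assume that there is a public signal or that the hypotheses of Lemma \ref{lm_lottery} hold.

Fix $\gamma>0$. There are $\kappa>0$, an integer $N$, and lists $N_j$ of $N$ elements of $P_j$ with the following property. If $(t,x)\in G$, $j<i$ are followers, $u'=(w_i,u_{-i})$, and $|f(t,x,u')-f(t,x,u)|\geq\gamma$, then
\begin{equation}\label{net}
\dist\bigl(f(t,x,w,u'_{-j}),F_j(t,x,u)\bigr)\geq\kappa\quad\text{for some }w\in N_j .
\end{equation}
Indeed, the maximum of this distance over $w\in P_j$ is continuous in $(t,x,u,w_i)$. By (A2) it is positive on the compact set under consideration, so it is at least some $2\kappa>0$ there. It remains to take sufficiently fine nets $N_j$.

Fix a plan, numbers $p,\rho\in(0,1)$, and a step $h$ such that $H/(l_0h)$ is an integer greater than $1$. Put $t_q=qh$. The first step of each block is a \emph{lottery step}, and the other steps are \emph{ordinary}. At the end of the lottery step of the $k$-th block the players learn $\xi_k$, and hence the plan on this block. They learn it either by Lemma \ref{lm_lottery}, or from the public signal after using fixed controls during the step.

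At any time one follower is the \emph{prober}. Initially it is follower $1$. An ordinary step $[t_q,t_{q+1})$ with prober $j$ proceeds as follows.
\begin{enumerate}
\item All players other than $j$ use the plan. With probability $1-p$ the prober also uses the plan. With probability $p$ he makes a \emph{pulse}. That is, he draws $\tau$ uniformly from the step and $w$ uniformly from $N_j$, uses the plan before $\tau$, and uses $w$ on $[\tau,t_{q+1})$. All these choices are private and independent.
\item The prober is \emph{cleared} if
$$\int_{t_q}^{t_{q+1}}\dist\bigl(\dot x(t),F_j(t,x(t),u^*(t))\bigr)dt>0 .$$
If he is cleared and $j<n$, follower $j+1$ becomes the prober.
\item The \emph{discrepancy} $D$, initially zero, increases by
$$\int_{t_q}^{t_{q+1}}|\dot x(t)-f(t,x(t),u^*(t))|dt .$$
If it now exceeds $\rho$, the procedure stops and $j$ is \emph{accused}.
\end{enumerate}
Let $\theta$ be the time at which the procedure stops, with $\theta=T$ if nobody is accused. The prober, the discrepancy and the accusation are determined by the motion and the public signal, if there is one.

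\begin{Lm}\label{lm_id}
Put
$$\delta=\frac{1}{\rho}\Bigl(\gamma T+2MpT+\frac{2MnNh}{p}\Bigr).$$
If nobody deviates, the probability of an accusation is at most $\delta$. If only follower $i$ deviates, by any full-information strategy, the probability that another follower is accused is at most $\delta$.
\end{Lm}
\begin{proof}
If nobody deviates, $D$ grows only during pulses. So $\E D\leq2MpT$, and the Markov inequality applies.

Let $i$ deviate. While $i$ is the prober, everybody else uses the plan, so $\dot x\in F_i(t,x,u^*)$ and $i$ is not cleared. Hence the number of the prober never exceeds $i$. Let $A_q$ be the event that step $q$ is ordinary, $t_q<\theta$, and the prober in this step is some $j<i$. Let $D'$ be the discrepancy accumulated in the steps in which $A_q$ occurs. If a follower other than $i$ is accused, then $D'>\rho$. It therefore suffices to prove that $\E D'\leq\rho\delta$.

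Let $\mathcal{G}_{t_q}$ be generated by $\omega_i$, by the random choices of the other players for the steps before $t_q$, and by the signals shown up to $t_q$. Then $A_q\in\mathcal{G}_{t_q}$. On $A_q$, denote by $\hat x$ and $\hat u_i$ the motion and the deviator's control in step $q$ in the case where no pulse is made. They are $\mathcal{G}_{t_q}$-measurable. Put
$$B_q=\bigl\{t\in[t_q,t_{q+1}):|f(t,\hat x,\hat u_i,u^*_{-i})-f(t,\hat x,u^*)|\geq\gamma\bigr\},$$
and let $|B_q|$ be its Lebesgue measure. We claim that on $A_q$
\begin{equation}\label{clear}
\mathbb{P}(\text{the prober is cleared in step }q\mid\mathcal{G}_{t_q})\geq\frac{p|B_q|}{Nh}.
\end{equation}

Split $B_q$ into measurable sets $B_{q,w}$, $w\in N_j$, so that for $t\in B_{q,w}$ the element $w$ satisfies (\ref{net}) with $x=\hat x(t)$, $u=u^*(t)$, $w_i=\hat u_i(t)$. Suppose that a pulse with value $w$ starts at a density point $\tau$ of $B_{q,w}$. Up to time $\tau$ the play is the same as without the pulse. Hence the deviator uses $\hat u_i$ until the first point of his partition after $\tau$. Also $|x(t)-\hat x(t)|\leq2M(t-\tau)$.

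The distance in (\ref{net}) is Lipschitz in $x$. Therefore $\dist(\dot x(t),F_j(t,x(t),u^*(t)))\geq\kappa/2$ for almost all $t\in B_{q,w}$ in some right neighbourhood of $\tau$. These $t$ form a set of positive measure, so the prober is cleared. Almost every point of $B_{q,w}$ is a density point, and summing over $w$ proves (\ref{clear}).

Probers with $j<i$ are cleared fewer than $n$ times in total. Thus (\ref{clear}) gives
$$\E\sum_q\mathbf{1}_{A_q}|B_q|\leq\frac{nNh}{p}.$$
On $A_q$, a step with a pulse adds at most $2Mh$ to $D'$, and a step without a pulse adds at most $\gamma h+2M|B_q|$. Hence $\E D'\leq2MpT+\gamma T+2MnNh/p=\rho\delta$.
\end{proof}

\begin{Lm}\label{lm_suff}
For any $Q\in\mathcal{C}$ and $\varepsilon>0$ there is a profile $\alpha$ of feedback strategies such that $|J[\alpha]-e(Q)|\leq\varepsilon$ and no follower can gain more than $\varepsilon$ by any full-information strategy.
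\end{Lm}
\begin{proof}
The players run the probing procedure with the plan from Lemma \ref{lm_plan}. If follower $j$ is accused, the others use the punishing feedback against $j$ from time $\theta$ on, and $j$ uses a fixed control.

Let follower $i$ deviate. On the event $\theta\leq T_k$, define $\xi_k$ as an additional independent uniform variable, and include it in the filtration from time $T_k+h$ on. The plan is then defined on the whole of $[0,T]$. Each $\xi_k$ is uniform and independent of $\mathcal{G}_{T_k}$. Hence
$$R_k=\E[J_i^*\mid\xi_0,\ldots,\xi_{k-1}]$$
is a martingale with respect to $(\mathcal{G}_{T_k})$. The index $\nu=\min\{k:T_k\geq\theta\}$ is a stopping time, so $\E R_\nu=\E J_i^*$.

At time $\theta$ the discrepancy is at most $\rho+2Mh$. The lottery steps have total length $mh$. By the Gronwall inequality,
\begin{equation}\label{x_close}
|x(t)-x^*(t)|\leq C(\rho+mh),\qquad t\leq\theta .
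\end{equation}
By (A3) and compactness, for each $\beta>0$ there is $\Lambda_\beta$ such that, on $G$,
$$|g_i(t,x,w_i,u_{-i})-g_i(t,x,u)|\leq\beta+\Lambda_\beta|f(t,x,w_i,u_{-i})-f(t,x,u)| .$$
Before $\theta$, the players other than $i$ use the plan except in the lottery steps and in the steps with pulses. These steps have expected total length at most $mh+pT$. Therefore
\begin{equation}\label{g_close}
\E\int_0^\theta|g_i(t,x,u)-g_i(t,x^*,u^*)|dt\leq\beta T+\Lambda_\beta(\rho+2Mh)+C(\rho+mh+p).
\end{equation}

Unless another follower is accused, the realized payoff of $i$ is at most
$$\int_0^\theta g_i(t,x,u)dt+W_i^h(\theta,x(\theta)).$$
This includes the case $\theta=T$. By (\ref{plan}),
$$\int_0^\theta g_i(t,x^*,u^*)dt+V_i(\theta,x^*(\theta))\leq R_\nu+\eta_m .$$
Combine these bounds with (\ref{x_close}), (\ref{g_close}), the Lipschitz property of $W_i^h$ and Lemma \ref{lm_id}. We find that the expected payoff of the deviator is at most
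$$e_i(Q)+2\eta_m+\beta T+\Lambda_\beta(\rho+2Mh)+C(\rho+mh+p+\delta)+\sup|W_i^h-V_i|,$$
where the supremum is over the positions in $G$ at grid times.

If nobody deviates, then with probability at least $1-\delta$ nobody is accused. Before $\theta$ the control differs from $u^*$ on a set of expected measure at most $mh+pT$. Together with (\ref{x_close}) this gives
$$|J[\alpha]-e(Q)|\leq\eta_m+C(\rho+mh+p+\delta).$$

Now choose the parameters in the following order. First take $m$ large and $\beta$ small. Next take $\rho$ so small that $(\Lambda_\beta+1)\rho$ is small. Then take $\gamma$ and $p$ much smaller than $\rho$, which fixes $N$. Finally let $h\to0$. All the error terms become as small as we wish, uniformly over the deviations.
\end{proof}

\section{Characterization and Existence of Solutions}\label{sec_main}

\begin{Th}\label{th_main}
Assume that one of the following holds:
\begin{itemize}
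\item[(a)] conditions (A1)--(A3) are satisfied, and the game has a public signal;
\item[(b)] the controls are separated, (A3) is satisfied, and at least two followers are active at every position (no public signal is needed).
\end{itemize}
Then the following statements are true.
\begin{enumerate}
\item $\Efb=\Einv=\{e(Q):Q\in\mathcal{C}\}$. This set is convex and compact.
\item The inverse and the feedback Stackelberg payoffs coincide. They are the vectors $e(Q^*)$, where $Q^*$ maximizes $e_0(Q)$ over $\mathcal{C}$.
\item There is at least one such payoff.
\end{enumerate}
\end{Th}
\begin{proof}
The profile in Lemma \ref{lm_suff} is an $\varepsilon$-equilibrium in both classes of strategies. So the first two statements follow from Lemmas \ref{lm_nec} and \ref{lm_suff}.

Since $\mathcal{C}$ is compact, for the third statement it suffices to show that $\mathcal{C}$ is nonempty. We use the argument of \cite{Kon}. Let every follower use his safe feedback with step $h$, and let the leader use a fixed control. Along the resulting trajectory, $Y_i(t_q)\geq-o(1)$ as $h\to0$, uniformly in $q$ and $i$. A limit point of these trajectories in $\mathcal{X}$ satisfies $Y_i(t)\geq0$ for all $t$ and all followers $i$. The Dirac measure at this point belongs to $\mathcal{C}$.
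\end{proof}

If $P_0$ is a single point, the first statement is a folk theorem for $n$-person differential games. Under (a) or (b), the limit payoffs of approximate Nash equilibria are the same for observed and for hidden controls. Note also that if $Q\in\mathcal{C}$ is a Dirac measure, the plan in Lemma \ref{lm_plan} is not random. Such a payoff $e(Q)$ belongs to $\Efb$ under (A1)--(A3) alone, without any signal.

We now give two examples. In both, $T=1$, $n=2$, $x(0)=0\in\mathbb{R}^2$, $u_0\in[-1,1]$ and $u_1,u_2\in[0,1]$. The terminal payoffs are truncated outside a large ball. The first example shows that the followers must randomize.

\begin{Ex}\label{ex_pure}
Let $\dot x_1=u_1+u_2$ and $\dot x_2=u_0$. The payoffs of players $0,1,2$ are
$$x_1(1),\qquad x_2(1)-\int_0^1u_1dt,\qquad -x_2(1)-\int_0^1u_2dt .$$
Assumption (b) holds. We have $V_1=x_2-(1-t)$ and $V_2=-x_2-(1-t)$. The trajectory generated by $u=(0,1,1)$ satisfies (\ref{C_def}) with equality. By Theorem \ref{th_main}, the leader obtains $2$ with feedback strategies.

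Suppose instead that the followers use feedback strategies without private randomization. A public signal and randomization by the leader are still allowed. Let $a_k(t)$ be the control that the strategy of follower $k$ prescribes along the observed motion. Each follower can compute both $a_1$ and $a_2$. Consider the deviation of follower $1$ to $(a_1-a_2)^+$ and the deviation of follower $2$ to $(a_2-a_1)^+$. Each of them gives $\dot x_1=\max\{a_1,a_2\}$, so they produce the same motion. The sum of the two deviators' payoffs is therefore $-\E\int_0^1|a_1-a_2|dt\geq-1$. Without deviations the sum of the followers' payoffs is $-\E x_1(1)$. Hence in an $\varepsilon$-equilibrium the leader obtains at most $1+2\varepsilon$.
\end{Ex}

The second example shows that (A2) cannot be omitted.

\begin{Ex}
Let $\dot x_1=u_1u_2$ and $\dot x_2=u_0$. The payoffs of players $0,1,2$ are
$$x_1(1),\qquad x_2(1)-x_1(1),\qquad -x_2(1)-x_1(1).$$
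Conditions (A1) and (A3) hold, but (A2) fails.

With full information, let the followers play $1$. Let the leader play $0$ and inspect the controls on a grid with step $h$. From the first grid time at which he sees a deviation, he moves $x_2$ against the deviator at full speed. A deviator gets at most $-1+h$, so $(1,-1,-1)\in\Einv$.

With feedback strategies, either follower can deviate to $u_i\equiv0$. In both cases $x_1\equiv0$, so $x_2(1)$ has the same law, whatever randomization or signal is used. The two deviation payoffs sum to zero. Hence $\E x_1(1)\leq\varepsilon$ in every $\varepsilon$-equilibrium.
\end{Ex}

The probing procedure uses the exact velocity in order to cope with arbitrarily fast deviators. If all players have the same reaction time, sampled noisy measurements are enough. Let $\Gamma_h$ be the game in which all controls, including those of a deviator, are constant on the steps $[t_q,t_{q+1})$, $t_q=qh$. The players observe only a public signal and common measurements $\tilde x_q$ with $|\tilde x_q-x(t_q)|\leq h\eta(h)$, where $\eta(h)\to0$ as $h\to0$. The measurement errors may be any Borel functions of the past play.

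\begin{Pp}
Assume (A1)--(A3). For any $Q\in\mathcal{C}$ and $\varepsilon>0$ there is an integer $l$ such that, for $h=T/(lk)$ and all large $k$, the game $\Gamma_h$ has an $\varepsilon$-equilibrium with payoffs within $\varepsilon$ of $e(Q)$.
\end{Pp}
\begin{proof}
Take $l=ml_0$, so that the plan is constant on each step. Modify the probing procedure as follows. A pulse lasts for the whole step. In the two tests, replace $\dot x(t)$ by $v_q=(\tilde x_{q+1}-\tilde x_q)/h$ and $(t,x(t))$ by $(t_q,\tilde x_q)$. The prober is cleared if $\dist(v_q,F_j(t_q,\tilde x_q,u^*(t_q)))>\kappa/2$.

We have $v_q=f(t_q,x(t_q),u(t_q))+o(1)$ uniformly as $h\to0$. So, for small $h$, the deviator $i$ is never cleared. Let $B_q$ be the whole step if his control changes $f(t_q,x(t_q),u^*(t_q))$ by at least $\gamma$, and let $B_q$ be empty otherwise. This control is chosen independently of the current pulse, so (\ref{net}) gives (\ref{clear}). The measured discrepancy differs from the true one by $o(1)$. Thus Lemma \ref{lm_id} and the estimates (\ref{x_close}), (\ref{g_close}) hold up to terms $o(1)$.

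Finally, the supremum in (\ref{scheme}) is Lipschitz in $x$, uniformly in $h$ and $u_{-i}$. Evaluating the punishing feedback at $\tilde x_q$ therefore costs at most $Ch\eta(h)$ per step, and $o(1)$ in total. The proof ends as in Lemma \ref{lm_suff}.
\end{proof}

\section{Case of Open-loop Followers}\label{sec_open}

We now turn to the model of \cite{Av}, in which the followers choose their controls at time $0$ and observe nothing. Let $u^*$ be a measurable control of all players, with motion $x^*$ and payoffs $J^*$. Let $V_i^-(t,x)$ be the lower value of the game between follower $i$ and the leader when every other follower $j$ uses $u_j^*$. That is, $V_i^-$ is the infimum over the leader's nonanticipative strategies of the supremum over $u_i(\cdot)$ of the remaining payoff of $i$. By \cite[Lemma 4]{Av}, every equilibrium outcome under a nonanticipative strategy of the leader satisfies
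\begin{equation}\label{C_open}
\sigma_i(x^*(T))+\int_t^Tg_i(s,x^*,u^*)ds\geq V_i^-(t,x^*(t)),\qquad i=1,\ldots,n,\quad t\in[0,T].
\end{equation}
In particular, this is true of every inverse Stackelberg outcome.

An open-loop follower cannot learn that he has been cleared, so the role of the prober cannot be passed on. Instead, all followers pulse throughout the game at very different rates, and the leader subtracts the effect of the more frequent pulses.

\begin{Th}\label{th_open}
Let the controls be separated, let (A3) hold, and let $u^*$ satisfy (\ref{C_open}). For every $\varepsilon>0$ there are a nonrandomized feedback strategy of the leader and independent random open-loop controls of the followers such that
\begin{enumerate}
\item the expected payoffs are within $\varepsilon$ of $J^*$;
\item no follower can gain more than $\varepsilon$ by using another open-loop control.
\end{enumerate}
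\end{Th}
\begin{proof}
\emph{Punishment.} In this proof $W_i^h$ is defined by (\ref{scheme}) with the minimum taken over $u_0$ only and with the other followers using $u_j^*$. It is Lipschitz in $x$ uniformly in $h$. Moreover, $W_i^h\to V_i^-$ uniformly on $G$. Indeed, the data of this zero-sum game are only measurable in $t$, but we can mollify them in $t$. The mollified game has separated controls and uniformly continuous data, so the scheme converges for it. By the Gronwall inequality, mollification changes both $W_i^h$ and $V_i^-$ by at most
$$C\int_0^T\sup_{|x-x_0|\leq2MT,\ u_0,\ u_i}|\text{change of }(f,g_i)|\,dt,$$
which can be made arbitrarily small.

\emph{Strategies.} Fix $\rho\in(0,1)$ and put $\gamma=\rho/(4T)$. For a follower $j$ let
$$v_j(t,x,w)=f_j(t,x,w)-f_j(t,x,u_j^*(t)),$$
$$\psi_j(t,x,y)=\min\Bigl\{1,\frac2\gamma\dist\bigl(y,v_j(t,x,P_j)\bigr)\Bigr\}.$$
Choose lists $N_j$ of $N$ elements of $P_j$ so that $f_j(t,x,N_j)$ is a $\gamma/2$-net of $f_j(t,x,P_j)$ for all $(t,x)\in G$. If $|v|\geq\gamma$, then
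\begin{equation}\label{psi}
\psi_j(t,x,v+v_j(t,x,w))=1\quad\text{for some }w\in N_j .
\end{equation}
To see this, take $w\in N_j$ that maximizes $\langle v,f_j(t,x,w)\rangle$.

In each step $[t_q,t_{q+1})$, independently of everything else, follower $j$ makes a pulse with probability $p_j$. During a pulse he uses a uniformly chosen element of $N_j$ for the whole step. Otherwise he uses $u_j^*$. Put $\lambda_j=p_j\rho/(16MN)$ and $\bar p=p_1+\ldots+p_n$. Choose $p_1\gg p_2\gg\ldots\gg p_n>0$ so that
\begin{equation}\label{rates}
\bar p\leq\frac12,\qquad 2MT\bar p\leq\frac\rho8,\qquad T\sum_{k>j}p_k\leq\frac{\lambda_j}2,\quad j=1,\ldots,n.
\end{equation}

Consider the operators
$$(\mathcal{A}_j\varphi)(t,x,y)=(1-p_j)\varphi(t,x,y)+\frac{p_j}N\sum_{w\in N_j}\varphi(t,x,y+v_j(t,x,w)).$$
They act on the Banach space of bounded Borel functions that are Lipschitz in $(x,y)$ uniformly in $t$. They commute, and $\|\mathcal{A}_j-I\|\leq Cp_j$. We take the $p_j$ small enough for these operators to be invertible, and put
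$$\varphi_1=\psi_1,\qquad\varphi_j=(\mathcal{A}_1\cdots\mathcal{A}_{j-1})^{-1}\psi_j .$$

The leader uses $u_0^*$ and observes $y(t)=\dot x(t)-f(t,x(t),u^*(t))$. He computes
$$D(t)=\int_0^t|y(s)|ds,\qquad S_j(t)=\int_0^t\varphi_j(s,x(s),y(s))ds .$$
Let $\theta$ be the first grid time with $D(\theta)>\rho$. At this time he accuses the least $j$ with $S_j(\theta)\leq\lambda_j$, or follower $n$ if there is none. He then uses the punishing feedback for $W_j^h$. If $D$ never exceeds $\rho$, nobody is accused and we put $\theta=T$.

\emph{Identification.} Let follower $i$ deviate. It is enough to consider a nonrandom control $u_i(\cdot)$. We claim that the probability of accusing another follower tends to zero as $h\to0$, uniformly in $u_i(\cdot)$.

Up to time $\theta$ the play coincides with the play in which the leader always uses $u_0^*$, so we study the latter. In it, $y(s)=\sum_{k=1}^nv_k(s,x(s),u_k(s))$. For $s\in[t_q,t_{q+1})$ put $\bar x(s)=x(t_q)$ and $\bar v_k(s)=v_k(s,\bar x(s),u_k(s))$. Replacing $x$ by $\bar x$ and $y$ by $\sum_k\bar v_k$ changes $D$ and $S_j$ by $O(h)$. Let $b(t)$ be the measure of the set $\{s\leq t:|\bar v_i(s)|\geq\gamma\}$.

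Let $\E_q$ denote expectation given the pulses of the steps before $t_q$. For $j\leq i$, the followers $1,\ldots,j-1$ do not deviate. Averaging over their current choices amounts to applying $\mathcal{A}_1\cdots\mathcal{A}_{j-1}$. Hence, for $s\in[t_q,t_{q+1})$,
\begin{equation}\label{deconv}
\E_q\,\varphi_j\Bigl(s,\bar x(s),\sum_{k=1}^n\bar v_k(s)\Bigr)=\E_q\,\psi_j\Bigl(s,\bar x(s),\sum_{k\geq j}\bar v_k(s)\Bigr).
\end{equation}

For $j=i$, the function $\psi_i$ on the right vanishes unless some follower $k>i$ pulses. So (\ref{deconv}) is at most $\sum_{k>i}p_k$.

For $j<i$ and $|\bar v_i(s)|\geq\gamma$, take $w$ from (\ref{psi}) with $v=\bar v_i(s)$. With probability at least $p_j/(2N)$, follower $j$ pulses with the value $w$ and no follower $k>j$, $k\neq i$, pulses. Since $\psi_j\geq0$, the quantity (\ref{deconv}) is at least $p_j/(2N)$ at such times $s$, and it is nonnegative at all other times.

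The increments of $S_j$ over one step are $O(h)$, and so are the increments of the total pulse time of the followers. By the Doob inequality, each of these processes differs from the sum of its conditionally expected increments by $O(\sqrt h)$ in $L^2$, uniformly over the grid times. The constants here do not depend on $u_i(\cdot)$. Using (\ref{rates}), we conclude that, with probability tending to one, the following hold at all grid times $t$:
\begin{gather*}
S_i(t)\leq\frac{\lambda_i}2+o(1),\qquad S_j(t)\geq\frac{p_j}{2N}b(t)-o(1)\quad(j<i),\\
D(t)\leq\gamma T+2Mb(t)+\frac\rho8+o(1).
\end{gather*}
If $D(\theta)>\rho$ and $h$ is small, the last inequality gives $b(\theta)\geq\rho/(4M)$. Then $S_j(\theta)\geq2\lambda_j-o(1)>\lambda_j$ for all $j<i$, while $S_i(\theta)\leq\lambda_i$. So follower $i$ is accused, and the claim is proved.

If nobody deviates, then $D(T)\leq\rho/8+o(1)$ with probability tending to one, and so nobody is accused.

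\emph{Payoffs.} The estimates (\ref{x_close}) and (\ref{g_close}) hold by the same arguments as before, with $h$ in place of $mh$ and $\bar p$ in place of $p$. Suppose that $i$ is accused or that $\theta=T$. After $\theta$ the other followers use $u_j^*$ except during their pulses. By the Lipschitz property of $W_i^h$, each step with a pulse raises the bound on the remaining payoff of $i$ by at most $Ch$. The expected total cost of these steps is at most $C\bar p$.

By (\ref{C_open}),
$$\int_0^\theta g_i(s,x^*,u^*)ds+V_i^-(\theta,x^*(\theta))\leq J_i^* .$$
Since $\bar p\leq C\rho$, the expected payoff of the deviator is at most
$$J_i^*+\beta T+(\Lambda_\beta+C)\rho+o(1)\qquad\text{as }h\to0 .$$
Without deviations the expected payoffs differ from $J^*$ by at most $C\rho+o(1)$. It remains to choose $\beta$, then $\rho$, and finally $h$.
\end{proof}

Thus, for separated controls satisfying (A3), a leader who sees only the state can come arbitrarily close to the inverse Stackelberg payoff of \cite{Av}, provided that the followers randomize and accept an approximate equilibrium. We do not claim that (\ref{C_open}) is necessary when open-loop followers randomize. The randomization cannot be omitted here either. In Example \ref{ex_pure} the control $(0,1,1)$ satisfies (\ref{C_open}), while the argument given there also applies to nonrandom open-loop followers.

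\end{document}
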